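\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[algo2e,linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\textup{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\STAT}{\textup{\texttt{STAT}}}
\newcommand{\BATCH}{\textup{\texttt{BATCH}}}
\newcommand{\EX}{\textup{\texttt{EX}}}
\newcommand{\Rec}{\textup{\texttt{Reconstruct}}}
\newcommand{\Emu}{\textup{\texttt{Emulate\_Step}}}
\newcommand{\SGD}{\mathsf{SGD}}
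\newcommand{\COR}{\mathsf{COR}}

\begin{document}

\title{Mini-Batch SGD Is Statistical Query Learning\\ with Corrupted Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize what can be learned by mini-batch stochastic gradient descent (SGD) with batch size $b$ and gradient precision $\rho$ on inputs of $n$ bits. It was known that SGD is as strong as learning from examples when $b\rho<1/8$, and no stronger than statistical queries when $b\rho^2\gg\log n$. The range in between was open. We prove that for all $b$ and $\rho$, up to a constant factor in $\rho$, SGD is equivalent to statistical queries of tolerance $\rho$ together with examples that are adversarially corrupted at rate $\rho+b\rho^2/\Theta(\log n)$. Both simulations run in polynomial time. As consequences, we obtain a tight error floor that decays only logarithmically with the size of the model and, assuming hardness of low-noise parity learning, the critical precision $\log n/\sqrt{bn}$ for efficiently learning parities with batches of size $b\ge n$.
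\end{abstract}

\section{INTRODUCTION}
Mini-batch stochastic gradient descent (SGD) is the standard way to train differentiable models. A basic question in learning theory is which problems it can solve when the model may be designed freely. We study this question in the framework of \citet{abbe2021}. The parameters $w\in\R^p$ of a model on $n$-bit inputs are updated by
\begin{equation}\label{eq:sgd}
w_j=w_{j-1}-\gamma g_j,\qquad j=1,\dots,T,
\end{equation}
where $g_j$ is the average clipped gradient on a fresh batch of $b$ examples, with each entry known only to precision $\rho$.

Two classical models serve as benchmarks. A PAC learner sees the examples themselves. A statistical query (SQ) learner sees only approximate population averages \citep{kearns1998}. The second model is much weaker, and for instance cannot learn parities \citep{blum1994}. Although gradients are averages, \citet{abbe2020} showed that SGD with $b=1$ can simulate every PAC learner. \citet{abbe2021} extended this to all $b$ with $\rho<1/(8b)$. They also showed that SGD can be simulated by statistical queries once $b\rho^2$ exceeds a multiple of $\log(Tp)$. For models and running times of polynomial size, their results leave open the power of SGD in the range
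\begin{equation}\label{eq:gap}
\frac1b\ \lesssim\ \rho\ \lesssim\ \sqrt{\frac{\log n}{b}} .
\end{equation}
Here the rounding error is large enough to hide any single example, but too small to hide all the sampling fluctuations of the batch. The range is wide. With $\rho=2^{-10}$, it contains batch sizes from about a thousand to about a million.

Our main contribution is a description of the power of SGD for all $b$ and $\rho$, see Theorem \ref{thm:main}. Up to a constant factor in $\rho$, SGD is equivalent to a learner with two resources: statistical queries of tolerance $\rho$, and batches of examples in which an adversary has replaced a fraction
\[
\eta\ \approx\ \rho+\frac{b\rho^2}{\log(Tp)} .
\]
The two known regimes are the extreme cases $\eta b<1$, where no example is replaced, and $\eta\ge1$, where all of them may be.

Each direction has its own difficulty. To simulate the corrupted examples, SGD must recover most of a batch from one rounded gradient. The batch is never seen again, the domain is exponentially large, and the allowed error can exceed the fluctuation of a typical gradient entry. We give a deterministic polynomial-time decoder for this task. In the other direction, $\eta$ is generally much larger than $\rho$, so a gradient computed on a corrupted batch is far too inaccurate. We subsample to make the effect of the corruption concentrate, and cancel its mean with statistical queries.

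The equivalence turns questions about SGD into questions about robust learning, and we answer two of them. First, when $b\rho\gg\log n$, the best error that SGD can guarantee for classes of polynomial VC dimension is of order $\min\{1,b\rho^2/\log(Tp)\}$. Second, for $b\ge n$, SGD learns parities in polynomial time if $\rho=O(\log n/\sqrt{bn})$. Success at any asymptotically coarser precision would give a polynomial-time algorithm for learning parities with noise of rate $\omega(\log n/n)$. Section \ref{sec:disc} discusses the scope of these results.

\paragraph{Notation}
Examples are pairs $z=(x,y)$ in $\Z=\{0,1\}^n\times\{0,1\}$. For a function $\phi$ on $\Z$, we write $\phi(D)$ for its mean under a distribution $D$ and $\phi(S)$ for its mean over a multiset $S$. Total variation distance and relative entropy are denoted $\TV$ and $\KL$. Logarithms are natural, and $\poly(\cdot)$ stands for a universal polynomial. Throughout, $C=10^5$. We have not optimized constants.

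\section{PROBLEM SETUP}\label{sec:setup}
Examples are drawn from an unknown distribution $D$ on $\Z$. A predictor $h:\{0,1\}^n\to[0,1]$ has risk $R_D(h)=\frac12\E(h(x)-y)^2$. We fix a batch size $b$ and a precision $\rho$, with $1/\rho$ a positive integer.

An \emph{SGD method} $\M$ consists of a model $f_w(x)$ that is differentiable in $w\in\R^p$, a random initialization $w_0$, a step size $\gamma$ and a number of steps $T$. Its gradient map at $w$ is
\[
\Phi_w(x,y)=\big[(f_w(x)-y)\nabla_wf_w(x)\big]_1 ,
\]
where $[\cdot]_1$ clips each entry to $[-1,1]$. At step $j$ a fresh batch $S_j\sim D^b$ is drawn, and the update \eqref{eq:sgd} uses any vector satisfying
\begin{equation}\label{eq:round}
g_j\in\rho\mathbb{Z}^p,\qquad \norm{g_j-\Phi_{w_{j-1}}(S_j)}_\infty\le\tfrac34\rho .
\end{equation}
The output is $f_{w_T}$, truncated to $[0,1]$. The \emph{size} of $\M$ is $T+p$ plus the number of random bits in $w_0$.

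We compare SGD with randomized algorithms that use the following oracles.
\begin{itemize}
\item $\STAT(\tau)$ receives a function $\phi:\Z\to[-1,1]$ and returns a number within $\tau$ of $\phi(D)$.
\item $\BATCH(\eta)$ draws a fresh batch from $D^b$, replaces at most $\eta b$ of its elements, and returns the resulting multiset.
\item $\EX(\eta)$ returns one draw from a distribution $D'$ with $\TV(D,D')\le\eta$. The distribution $D'$ may change between calls.
\end{itemize}
The second oracle is a fixed-budget form of the nasty noise of \citet{bshouty2002}. A \emph{$(\tau,\eta)$-learner} uses $\STAT(\tau)$ and $\BATCH(\eta)$. A \emph{single-example $(\tau,\eta)$-learner} uses $\STAT(\tau)$ and $\EX(\eta)$. The size of a learner bounds its number of calls plus random bits. Its running time includes the time to evaluate its queries and its predictor. The running time of an SGD method includes the time to evaluate $f_w$ and its gradient.

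All roundings and oracle replies are chosen by a computationally unbounded adversary that knows $D$ and the algorithm. An \emph{online} adversary sees all examples and all queries or gradient maps up to and including the current step. It does not see future examples, and learns about the random bits of the algorithm only through the queries or gradient maps. We denote by $\err(A,D)$ the supremum of the expected risk of an algorithm $A$ over online adversaries.

For SGD methods and $(\tau,\eta)$-learners we also consider a \emph{clairvoyant} adversary, which sees all random bits and the batches of all steps or calls in advance. This is the convention of \citet{abbe2021}, and we denote the corresponding error by $\err^*(A,D)$. Clearly $\err\le\err^*$.

\section{SIMULATION SCHEMES}\label{sec:algs}
We use one scheme for each direction. Both depend on an integer $L\ge1$, which is of order $\log n$ for algorithms of polynomial size.

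The first scheme, \Rec, recovers most of a batch from approximate sums of fixed sign functions. Let $q$ be a prime in $[4nb^2,8nb^2]$. Identify $z\in\Z$ with the polynomial $P_z$ over $\F_q$, of degree at most $n$, whose coefficients are the bits of $z$. For a batch $S$ and $\alpha,\beta\in\F_q$, define the table
\begin{equation}\label{eq:table}
X_{\alpha\beta}(u,v)=\#\{z\in S:\ P_z(\alpha)=u,\ P_z(\beta)=v\}.
\end{equation}
We regard $P_z(\alpha)$ as a tag that identifies $z$, and $P_z(\beta)$ as one symbol of its Reed--Solomon encoding.

Each table is measured against a list $\Sigma$ of sign vectors indexed by $i\in\F_q^2$. The list consists of all vectors of the form
\begin{equation}\label{eq:signs}
\sigma(i)=\omega_{\pi(i)}\,\epsilon_i .
\end{equation}
Here $\omega$ ranges over all of $\{\pm1\}^L$. The map $\pi:\F_q^2\to\{1,\dots,L\}$ ranges over a hash family with collision probability at most $1/L$ \citep{carter1979}. The vector $\epsilon$ ranges over a family of 4-wise independent uniform signs \citep{alon1986}. Both families are explicit and have size $\poly(q,L)$. Each measurement is the sum over the batch of a sign function, since
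\begin{equation}\label{eq:queries}
\langle\sigma,X_{\alpha\beta}\rangle=\sum_{z\in S}\psi_{\alpha\beta\sigma}(z),\qquad
\psi_{\alpha\beta\sigma}(z)=\sigma\big(P_z(\alpha),P_z(\beta)\big).
\end{equation}
The exhaustive choice of $\omega$ is what gains the logarithmic factor. A wrong table has some discrepancy on each of the $L$ blocks of $\pi$. For most $\omega$ these discrepancies partly cancel, but for one $\omega$ they all add up. The decoder is given in Algorithm \ref{alg:rec}.

\begin{algorithm2e}[!t]
\caption{\Rec}\label{alg:rec}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$t>0$, and numbers within $t$ of the sums \eqref{eq:queries}}
\Output{a multiset of $b$ examples}
for all $\alpha,\beta$, find by linear programming a nonnegative real table whose measurements are within $t$ of the input, and round its entries to the nearest integers to get $\hat X_{\alpha\beta}$\;
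\For{$\alpha\in\F_q$}{
 initialize the multiset $\hat S_\alpha=\emptyset$\;
 \For{each tag $u\in\F_q$}{
  let each $\beta$ vote for a symbol $v_\beta\in\arg\max_v\hat X_{\alpha\beta}(u,v)$\;
  \If{some $\hat z\in\Z$ has $P_{\hat z}(\beta)=v_\beta$ for more than $3q/4$ values of $\beta$}{
   add $\operatorname{median}_\beta\hat X_{\alpha\beta}(u,P_{\hat z}(\beta))$ copies of $\hat z$ to $\hat S_\alpha$\;}
 }
}
choose $\hat S_\alpha$ whose histogram is within $\ell_1$ distance $1400(t+t^2/L)$ of more than half of the $q$ candidates\;
add or delete elements until its size is $b$, and output it\;
\end{algorithm2e}

The second scheme, \Emu, performs one SGD step using only the oracles, see Algorithm \ref{alg:emu}. If $b\rho$ is small, it computes the gradient on a corrupted batch. Otherwise, it draws its batch at random from a larger corrupted pool. The corruption then shifts the batch gradient by nearly the same amount as it shifts the pool gradient, and statistical queries reveal the latter shift.

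\begin{algorithm2e}[!t]
\caption{\Emu}\label{alg:emu}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a gradient map $\Phi:\Z\to[-1,1]^p$}
\Output{a vector $g\in\rho\mathbb{Z}^p$}
\eIf{$b\rho\le100L$}{
 get $S'$ from \BATCH{} and set $\hat g=\Phi(S')$\;
}{
 get an estimate $\mu$ of $\Phi(D)$ by $p$ calls to \STAT\;
 call \BATCH{} $\lceil 2048L/(b\rho^2)\rceil$ times, and list the examples as $z'_1,\dots,z'_N$\;
 draw distinct indices $I_1,\dots,I_b\in\{1,\dots,N\}$ uniformly at random\;
 set $\hat g=\frac1b\sum_{l=1}^b\Phi(z'_{I_l})-\frac1N\sum_{i=1}^N\Phi(z'_i)+\mu$\;
}
output the point of $\rho\mathbb{Z}^p$ nearest to $\hat g$\;
\end{algorithm2e}

\paragraph{Size and Running Time.}
\Rec{} uses $2^L\poly(n,b,L)$ sign functions. The search for $\hat z$ is Reed--Solomon decoding from fewer than $q/4\le(q-n-1)/2$ errors. Hence $\hat z$ is unique if it exists, and can be found in polynomial time \citep{welch1986}. The total time is $\poly(2^L,n,b)$ for inputs of polynomial bit length. \Emu{} evaluates $\Phi$ on $O(b+L/\rho^2)$ examples.

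\paragraph{Related Works.}
\citet{abbe2021} extract an example bit by bit over many batches. They rely on exact counts, which are unavailable in the range \eqref{eq:gap}. The linear program in \Rec{} follows the reconstruction attack of \citet{dinur2003}, see also \citet{dwork2008}. These attacks recover hidden bits of known individuals, whereas we recover whole records from an exponentially large domain. That more queries can compensate for more noise is known from discrepancy arguments \citep{muthukrishnan2012,vadhan2017}, and the use of blocks in \eqref{eq:signs} follows the lower bound on Rademacher tails of \citet{montgomery1990}. Combining hashing with error-correcting codes is a standard technique for finding heavy hitters \citep{bassily2015,larsen2016}. The correction in \Emu{} is a control variate, similar in form to that of \citet{johnson2013}. Subsampling as a defense against adaptive corruption was studied by \citet{blanc2022} and \citet{blanc2025}.

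\section{THEORETICAL RESULTS}\label{sec:theory}
We first define the relevant corruption rate. We then state the two simulations, combine them into an equivalence, and derive its consequences. All proofs are in Appendix \ref{sec:proofs}.

\paragraph{Corruption Rate.}
Define
\begin{equation}\label{eq:eta}
\eta_L=\eta_L(b,\rho)=\rho+\frac{b\rho^2}{L}.
\end{equation}
The two terms correspond to two ways of hiding changes to a batch. Replacing $k$ examples arbitrarily moves an average by $O(k/b)$, which is hidden by rounding if $k\lesssim b\rho$. Replacing $k$ examples at random moves $e^L$ fixed averages by $O(\sqrt{kL}/b)$, which is hidden if $k\lesssim b^2\rho^2/L$.

\subsection{Equivalence Guarantee}
In the following statements $\delta\in(0,1)$, and the constructed algorithm does not depend on $D$.

\begin{theorem}\label{thm:lower}
Let $A$ be a $(9\rho,C\eta_L)$-learner of size $s$. There is an SGD method $\M$ of size $2^L\poly(n,b,s,L,1/\rho,1/\delta)$ such that for every $D$,
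\[
\err(\M,D)\le\err(A,D)+\delta,\qquad \err^*(\M,D)\le\err^*(A,D)+\delta .
\]
Its running time is polynomial in this size and in the running time of $A$. The first inequality can also be achieved for single-example learners.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\M$ be an SGD method with $T$ steps and $p$ parameters, and let $L\ge\log\frac{8Tp}{\rho\delta}$. There is a $(\rho/32,\eta_L/C)$-learner $A$, making at most $Tp$ statistical queries, such that for every $D$,
\[
\err(A,D)\le\err(\M,D)+\delta .
\]
Its size and running time are polynomial in those of $\M$, respectively, and in $n,b,L,1/\rho$. If $b\rho\ge CL$, then $A$ can be taken to be a single-example learner. If $b\rho\le100L$, then also $\err^*(A,D)\le\err^*(\M,D)$.
\end{theorem}

When $b\rho$ is large, the learner in Theorem \ref{thm:upper} hides its random indices from the adversary. The next result removes this requirement, at a cost in running time.

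\begin{theorem}\label{thm:clair}
Let $A$ be a single-example $(\tau,\eta)$-learner of size $s$, with $\tau\le1$. There is a $(\tau/4,\eta)$-learner $A^*$ of size $\poly(n,b,s,1/\tau,1/\delta)$ such that $\err^*(A^*,D)\le\err(A,D)+\delta$ for every $D$.
\end{theorem}

To combine these results, let $b$ and $1/\rho$ be polynomially bounded, efficiently computable functions of $n$. A \emph{learning problem} specifies for each $n$ a set of distributions, and a target risk for each distribution. A family of algorithms \emph{solves} it if, for every inverse polynomial $\delta$, some member of polynomial size has error at most the target plus $\delta$ on all these distributions. Let $\SGD(b,\rho)$ be the class of problems solved by SGD methods. Let $\COR(b,\rho)$ be the class solved by $(\rho,\eta_L(b,\rho))$-learners with $L=O(\log n)$, where the constant may depend on the learner.

\begin{theorem}\label{thm:main}
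For all such $b$ and $\rho$,
\begin{equation}\label{eq:main}
\COR(b,C\rho)\ \subseteq\ \SGD(b,\rho)\ \subseteq\ \COR(b,\rho/C).
\end{equation}
For online adversaries, this holds both with and without a polynomial bound on running time. For clairvoyant adversaries, it holds without a bound on running time.
\end{theorem}

Let us interpret the theorem as $b$ grows. If $b\rho$ is below a small constant, no example is replaced, and SGD is as strong as PAC learning. If $b\rho=O(\log n)$, SGD amounts to seeing each batch with $\Theta(b\rho)$ examples replaced. If $b\rho=\omega(\log n)$, the grouping into batches no longer matters. SGD then amounts to statistical queries on $D$ together with examples from distributions at distance $b\rho^2/\Theta(\log n)$ from $D$. Finally, if $b\rho^2=\omega(\log n)$, these examples carry no information and only the queries remain.

\begin{remark}\label{rem:gap}
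For clairvoyant adversaries and polynomial time, we do not prove a full equivalence. The first inclusion in \eqref{eq:main} holds, and so does the second if $b\rho=O(\log n)$. For larger $b\rho$, the efficient learner that we obtain is only guaranteed against online adversaries. This does not affect the two corollaries below. Their positive parts hold for $\err^*$ and their negative parts hold for $\err$, so both apply under either convention.
\end{remark}

\subsection{Error Floor and Critical Precision}
We call $D$ \emph{realizable} by a class of Boolean functions if some function in the class has zero risk. The first corollary is unconditional and places no limit on running time.

\begin{corollary}\label{cor:floor}
(a) For every class of VC dimension $d$ and every $L$, some SGD method of size $2^L\poly(n,b,d,L,1/\rho)$ has $\err^*=O(\eta_L)$ on all realizable distributions.

(b) Let $\M$ be an SGD method, and let $L$ satisfy $\log(10^8Tp/\rho^2)\le L\le n/3$ and $b\rho\ge CL$. Then for some $D$ that is realizable by parities,
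\[
\err(\M,D)\ge\frac1{25}\min\left\{1,\frac{\eta_L}{C}\right\}.
\]
\end{corollary}

Thus, for $b\rho=\omega(\log n)$ and a sufficiently large polynomial size $s$, the worst-case error is $\Theta(\min\{1,b\rho^2/\log s\})$. To maintain a given error at a fixed precision, $\log s$ must grow linearly with the batch size.

The second corollary concerns efficient learning. For $a\in\{0,1\}^n$, let $U_a$ be the law of $(x,\langle a,x\rangle\bmod2)$ with $x$ uniform. \emph{Learning parity with noise} (LPN) at rate $\nu$ is the problem of finding $a$ from examples of $U_a$ whose labels are flipped independently with probability $\nu$. To our knowledge, no polynomial-time algorithm is known at any rate $\omega(\log n/n)$. Rates as low as $\log^2n/n$ are used in cryptography \citep{brakerski2019}.

\begin{corollary}\label{cor:parity}
Let $b\ge n$, and let $b$ and $1/\rho$ be polynomially bounded.

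(a) If $\rho=O(\log n/\sqrt{bn})$, then some polynomial-time SGD method has $\err^*\le1/n$ on every $U_a$, for all large $n$.

(b) Suppose that $\rho=\omega(\log n/\sqrt{bn})$ and that some polynomial-time SGD method has $\err\le1/100$ on every $U_a$. Then LPN at some rate $\omega(\log n/n)$ can be solved in polynomial time.
\end{corollary}

We close by comparing with \citet{abbe2021}. For general differentiable models, their equivalences with PAC and SQ learning correspond to the two ends of Theorem \ref{thm:main}, up to constants. Their simulation of a PAC learner needs $\rho<1/(8b)$, whatever its sample size $m$. Running that learner on $\EX(\eta)$ increases its error by at most $m\eta$. By Theorem \ref{thm:lower}, against online adversaries it therefore suffices to have $\rho$ of order $\min\{\delta/m,\sqrt{\delta\log n/(bm)}\}$. For large batches, the required precision thus scales as $b^{-1/2}$ instead of $b^{-1}$. Corollary \ref{cor:parity} shows, under the hardness of LPN, that the threshold of a natural problem can lie strictly inside the range \eqref{eq:gap}.

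\section{DISCUSSION}\label{sec:disc}
Precision and batch size play different roles in SGD. The precision alone determines how accurately population averages can be measured. The combination $\rho+b\rho^2/\log(Tp)$ determines how reliably individual examples can be seen. Beyond statistical queries, SGD can implement those uses of examples that tolerate corruption at this rate.

Theorem \ref{thm:upper} applies to every differentiable model, and so to every neural network. The model built for Theorem \ref{thm:lower} is explicit and efficient, but it is artificial and it uses the clipping in the definition of $\Phi_w$. \citet{abbe2021} also compile their simulations into networks with a fixed activation function, which we have not done. We make no claim that standard architectures attain the power described here.

Two questions remain. One is the case left open in Remark \ref{rem:gap}, which an efficient version of Theorem \ref{thm:clair} would settle. The other is whether a similar description holds when batches are reused, so that the same examples can be measured adaptively.

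\begin{thebibliography}{99}

\bibitem[Abbe and Sandon(2020)]{abbe2020}
E.~Abbe and C.~Sandon. On the universality of deep learning. In \emph{NeurIPS}, 2020.

\bibitem[Abbe et~al.(2021)]{abbe2021}
E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. In \emph{NeurIPS}, 2021.

\bibitem[Alon et~al.(1986)]{alon1986}
N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms}, 7(4), 1986.

\bibitem[Bassily and Smith(2015)]{bassily2015}
R.~Bassily and A.~Smith. Local, private, efficient protocols for succinct histograms. In \emph{STOC}, 2015.

\bibitem[Blanc and Valiant(2025)]{blanc2025}
G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. In \emph{STOC}, 2025.

\bibitem[Blanc et~al.(2022)]{blanc2022}
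G.~Blanc, J.~Lange, A.~Malik, and L.-Y. Tan. On the power of adaptivity in statistical adversaries. In \emph{COLT}, 2022.

\bibitem[Blum et~al.(1994)]{blum1994}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem[Brakerski et~al.(2019)]{brakerski2019}
Z.~Brakerski, V.~Lyubashevsky, V.~Vaikuntanathan, and D.~Wichs. Worst-case hardness for LPN and cryptographic hashing via code smoothing. In \emph{EUROCRYPT}, 2019.

\bibitem[Bshouty et~al.(2002)]{bshouty2002}
N.~H. Bshouty, N.~Eiron, and E.~Kushilevitz. PAC learning with nasty noise. \emph{Theoretical Computer Science}, 288(2), 2002.

\bibitem[Carter and Wegman(1979)]{carter1979}
J.~L. Carter and M.~N. Wegman. Universal classes of hash functions. \emph{Journal of Computer and System Sciences}, 18(2), 1979.

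\bibitem[Dinur and Nissim(2003)]{dinur2003}
I.~Dinur and K.~Nissim. Revealing information while preserving privacy. In \emph{PODS}, 2003.

\bibitem[Dwork and Yekhanin(2008)]{dwork2008}
C.~Dwork and S.~Yekhanin. New efficient attacks on statistical disclosure control mechanisms. In \emph{CRYPTO}, 2008.

\bibitem[Feldman(2017)]{feldman2017}
V.~Feldman. A general characterization of the statistical query complexity. In \emph{COLT}, 2017.

\bibitem[Goldreich and Levin(1989)]{goldreich1989}
O.~Goldreich and L.~A. Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.

\bibitem[Hardt and Rothblum(2010)]{hardt2010}
M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 1963.

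\bibitem[Johnson and Zhang(2013)]{johnson2013}
R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.

\bibitem[Kearns(1998)]{kearns1998}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.

\bibitem[Kushilevitz and Mansour(1993)]{kushilevitz1993}
E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM Journal on Computing}, 22(6), 1993.

\bibitem[Larsen et~al.(2016)]{larsen2016}
K.~G. Larsen, J.~Nelson, H.~L. Nguyen, and M.~Thorup. Heavy hitters via cluster-preserving clustering. In \emph{FOCS}, 2016.

\bibitem[Montgomery-Smith(1990)]{montgomery1990}
S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proceedings of the American Mathematical Society}, 109(2), 1990.

\bibitem[Muthukrishnan and Nikolov(2012)]{muthukrishnan2012}
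S.~Muthukrishnan and A.~Nikolov. Optimal private halfspace counting via discrepancy. In \emph{STOC}, 2012.

\bibitem[Newman(1991)]{newman1991}
I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39(2), 1991.

\bibitem[Vadhan(2017)]{vadhan2017}
S.~Vadhan. The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.

\bibitem[Welch and Berlekamp(1986)]{welch1986}
L.~R. Welch and E.~R. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.

\end{thebibliography}

\appendix
\section{PROOFS}\label{sec:proofs}
We prove the theorems in Sections \ref{app:lower}--\ref{app:clair} and the corollaries in Section \ref{app:cor}. The lemmas stated below are proved in Section \ref{app:lemmas}.

\paragraph{Preliminaries.}
Risks lie in $[0,1/2]$. Hence, if two runs can be coupled to agree except with probability $\delta$, their expected risks differ by at most $\delta$. We treat uniform choices from finite sets as exact. They can be generated from fair bits with exponentially small error, which the slack in our bounds absorbs.

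We use two concentration bounds. The mean of $N$ independent $[-1,1]$-valued variables deviates from its expectation by more than $\lambda$ with probability at most $2e^{-N\lambda^2/2}$. Next, consider a finite population with variance at most $\varsigma^2$, all of whose values are within $B$ of their mean. The mean of $b$ draws without replacement deviates from the population mean by more than $\lambda$ with probability at most
\begin{equation}\label{eq:bern}
2\exp\left(-\frac{b\lambda^2}{2\varsigma^2+2B\lambda/3}\right).
\end{equation}
This is Bernstein's inequality, which holds without replacement by \citet[Theorem 4]{hoeffding1963}.

\paragraph{Proof outline and lemmas.}
Theorem \ref{thm:lower} has two parts. We show that \Rec{} recovers most of a batch, and that SGD can supply its input. The first part is the content of the following two lemmas, which hold for every batch $S$ and every valid input to Algorithm \ref{alg:rec}.

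\begin{lemma}\label{lem:table}
For all $\alpha,\beta\in\F_q$, $\lVert\hat X_{\alpha\beta}-X_{\alpha\beta}\rVert_1\le50(t+t^2/L)$.
\end{lemma}

\begin{lemma}\label{lem:rec}
The output of \Rec{} can be obtained from $S$ by replacing at most $2100(t+t^2/L)$ elements.
\end{lemma}

For the second part we use a variant of the batch queries of \citet{abbe2021}. A \emph{batch program} is a randomized algorithm that runs in rounds. In each round it submits a list of functions $\psi:\Z\to\{\pm1\}$. One fresh batch $S$ is drawn, and for each $\psi$ the program receives a number within $6\rho$ of $\psi(S)$. At the end it outputs a predictor.

\begin{lemma}\label{lem:compile}
Consider a batch program with $r$ random bits, $T$ rounds and at most $J$ functions per round. There is an SGD method with $T$ steps and $r+T(4J+1)$ parameters, each of whose runs produces the output of a valid run of the program on the same bits and batches. Its gradient map at step $j$ is determined by $j$ and the functions submitted in round $j$. Its running time is polynomial in its size, in $\log(1/\rho)$ and in the running time of the program.
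\end{lemma}

For Theorem \ref{thm:upper}, we show that \Emu{} returns a valid rounding of the gradient on an uncorrupted batch, which the learner never sees. The last lemma passes between the two example oracles.

\begin{lemma}\label{lem:single}
Against online adversaries, one call to $\BATCH(\eta)$ simulates a call to $\EX(\eta)$. Conversely, $b$ calls to $\EX(\eta)$ simulate a call to $\BATCH(2\eta)$, except with probability $e^{-\eta b/3}$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
By Lemma \ref{lem:compile}, it suffices to simulate $A$ by a batch program. We reserve $N+1$ rounds for each of the at most $s$ calls of $A$, with $N$ chosen below. Unused rounds are left empty.

For a call to \BATCH, the program submits the functions $\psi_{\alpha\beta\sigma}$ in the first reserved round. It multiplies the answers by $b$ and runs \Rec{} with $t=6b\rho$. By Lemma \ref{lem:rec}, the number of replaced examples is at most
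\[
2100\left(6b\rho+36b^2\rho^2/L\right)\le C\eta_Lb .
\]
Hence this reply is always valid.

For a call to \STAT{} with query $\phi$, let $\tilde\phi$ be $\phi$ rounded to the grid $\{-1,-1+2\rho,\dots,1\}$. Then $|\tilde\phi-\phi|\le\rho$, and $\tilde\phi$ is an average of $1/\rho$ sign functions. The program submits these functions in each of the other $N$ reserved rounds. It averages all the answers, truncates the average to $[-1,1]$, and rounds it to a multiple of $\rho$. If the mean of $\tilde\phi$ on these $Nb$ examples is within $\rho$ of $\tilde\phi(D)$, the total error is at most $\rho+6\rho+\rho+\rho=9\rho$.

We make this last condition hold for all roundings at once. Given the random bits of $A$, each query is determined by the earlier replies, and each reply has at most $2^{b(n+1)}+3/\rho$ possible values. So there are at most
\[
Q=s\left(2^{b(n+1)}+3/\rho\right)^s
\]
possible pairs of a call number and a query. Take $N=\lceil2\rho^{-2}\log(2Q/\delta)\rceil$, which is polynomial. By a union bound, outside an event of probability $\delta$ that depends only on the bits and batches, all replies are valid under all roundings. This proves the bound on $\err^*$.

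Now fix an online adversary for $\M$. By Lemma \ref{lem:compile}, the gradient maps that it sees are determined by the calls of $A$ so far. An online adversary for $A$ can therefore run it internally, draw the additional batches itself, and compute the replies as above. It answers truthfully whenever the computed reply is invalid. The two runs agree except with probability $\delta$, which proves the bound on $\err$. The claim for single-example learners follows from Lemma \ref{lem:single}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
The learner draws $w_0$, performs the $T$ updates \eqref{eq:sgd} using \Emu, and outputs the final predictor. We analyze it with tolerance $\rho/32$ and with the larger corruption rate $\eta=2\eta_L/C$.

Fix a step and condition on the past, so that $\Phi$ is fixed. We exhibit a batch $S$, with conditional law $D^b$, such that
\begin{equation}\label{eq:goal}
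\norm{\hat g-\Phi(S)}_\infty\le\rho/8
\end{equation}
except with probability $4pe^{-L}$. The rounded vector then satisfies \eqref{eq:round}, even if $\hat g$ is computed with a numerical error of $\rho/8$.

First suppose that $b\rho\le100L$. Then $\eta\le202\rho/C\le\rho/16$. Let $S$ be the batch drawn by the oracle before corruption. Since $\norm{\Phi(S')-\Phi(S)}_\infty\le2\eta$, Eq. \eqref{eq:goal} always holds. Every run of $A$ is thus a valid run of $\M$ on the same bits and batches, which proves the claim about $\err^*$.

Next suppose that $b\rho>100L$. Then
\begin{equation}\label{eq:case2}
\rho\le\frac{b\rho^2}{100L},\qquad \eta\le\frac{4b\rho^2}{CL}.
\end{equation}
List the uncorrupted pool as $z_1,\dots,z_N$, in such a way that $z_i\ne z_i'$ for at most $\eta N$ indices. Let $S=(z_{I_1},\dots,z_{I_b})$. The indices are drawn after the pool and its listing are fixed. So $S$ is a uniform ordered subsample of $N$ independent examples, and has law $D^b$. Put $\xi_i=\Phi(z_i')-\Phi(z_i)$. Then
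\begin{equation}\label{eq:split}
\hat g-\Phi(S)=\left(\frac1b\sum_{l=1}^b\xi_{I_l}-\frac1N\sum_{i=1}^N\xi_i\right)+\left(\mu-\frac1N\sum_{i=1}^N\Phi(z_i)\right).
\end{equation}
Consider one coordinate. The values $\xi_i$ lie in $[-2,2]$, and at most $\eta N$ of them are nonzero. We apply \eqref{eq:bern} with $\varsigma^2=4\eta$, $B=4$ and $\lambda=\rho/16$. By \eqref{eq:case2}, the first term of \eqref{eq:split} exceeds $\rho/16$ in absolute value with probability at most
\[
2\exp\left(-\frac{b\rho^2}{2048\eta+43\rho}\right)\le2e^{-L}.
\]
In the second term, $\mu$ is within $\rho/32$ of $\Phi(D)$. So is the mean over the uncorrupted pool, except with probability $2e^{-N\rho^2/2048}\le2e^{-L}$. A union bound over the $p$ coordinates proves \eqref{eq:goal}.

In both cases, an online adversary for $A$ yields one for $\M$, as follows. Given the current map $\Phi$ and batch $S$, it samples the pool, the oracle replies and the indices from their conditional law given $S$, $\Phi$ and its own past. It returns the output of \Emu{} if that output satisfies \eqref{eq:round}, and the nearest rounding of $\Phi(S)$ otherwise. Since $S$ has law $D^b$ given the past in both processes, they can be coupled to agree until \eqref{eq:goal} first fails. The probability of a failure is at most $4Tpe^{-L}\le\delta/2$.

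Finally, suppose that $b\rho\ge CL$. Each step makes at most $2/\rho$ calls to $\BATCH(2\eta_L/C)$. By Lemma \ref{lem:single}, each call can be simulated with $\EX(\eta_L/C)$, except with probability
\[
\exp\left(-\frac{b^2\rho^2}{3CL}\right)\le e^{-L}.
\]
This adds at most $2Te^{-L}/\rho\le\delta/4$ to the failure probability. \qed

\subsection{Proofs of Theorems \ref{thm:clair} and \ref{thm:main}}\label{app:clair}
The proof of Theorem \ref{thm:clair} combines three known ideas. We answer queries from a multiplicative weights estimate of $D$ \citep{hardt2010,feldman2017}, average over many public seeds \citep{newman1991}, and subsample a large pool \citep{blanc2025}.

\begin{proof}[Proof of Theorem \ref{thm:clair}]
The learner $A^*$ calls \BATCH{} to collect a pool $S'$ of $N$ examples, which it sorts. It draws $M$ independent seeds, each consisting of random bits for $A$ and $s$ independent uniform indices in $\{1,\dots,N\}$. It also keeps a distribution $H$ on $\Z$, initially uniform.

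The learner works in phases. In a phase it runs $A$ once with each seed. Calls to \EX{} are answered by the indexed elements of $S'$. A query $\phi$ is answered by $\phi(H)$, rounded to the nearest multiple of $\tau/2$. All queries of the phase are then sent to $\STAT(\tau/4)$. There are two cases.
\begin{itemize}
\item Some answer differs from $\phi(H)$ by more than $\tau/2$. After changing the sign of $\phi$ if needed, we have $\phi(D)-\phi(H)>\tau/4$. The learner multiplies $H$ by $e^{\tau\phi/4}$, normalizes it, and starts a new phase.
\item No answer does. Then all replies given to $A$ in this phase were within $\tau$ of the truth. The learner outputs the average of the $M$ predictors.
\end{itemize}
Since $\log\E_He^{\lambda\phi}\le\lambda\phi(H)+\lambda^2/2$, each update decreases $\KL(D\|H)$ by at least $\tau^2/32$. So there are at most $K=\lceil32(n+1)/\tau^2\rceil$ updates. Let $\mathcal Q$ be the set of all queries that $A$ can make when its replies are rounded as above. Let $\mathcal H$ be the set of distributions reachable by at most $K$ updates with functions in $\pm\mathcal Q$. Then $\log|\mathcal H|\le K\log(2|\mathcal Q|+1)=\poly(n,s,1/\tau)$. This bound does not depend on $N$ or $M$.

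For a pool $S'$, a distribution $H\in\mathcal H$ and a seed, consider the corresponding run of $A$ in which each invalid reply is corrected to $\phi(D)$. Let $F(S',H)$ be its expected risk over the seed. There are at most $2^{N(n+1)}|\mathcal H|$ pairs $(S',H)$. Hence, for a suitable $M=\poly(n,N,\log|\mathcal H|,1/\delta)$, the average risk over the $M$ seeds is within $\delta/3$ of $F(S',H)$ for all pairs, except with probability $\delta/3$. No correction is needed in the last phase, and the risk is convex in the predictor. Therefore
\begin{equation}\label{eq:maxF}
\err^*(A^*,D)\le\E\max_{S',H}F(S',H)+2\delta/3 .
\end{equation}
The expectation is over the uncorrupted pool $z_1,\dots,z_N$. The maximum is over its valid corruptions $S'$ and over $H\in\mathcal H$.

Choose a maximizer $(S',H)$ as a function of the uncorrupted pool. As $F$ does not depend on the order of $S'$, we may list it so that $z_i'\ne z_i$ for at most $\eta N$ indices. Let $I_1,\dots,I_s$ be independent uniform indices, and put
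\[
\Pi_j=(H,z'_{I_1},\dots,z'_{I_{j-1}}).
\]
The entropy of $\Pi_j$ is at most $B=\log|\mathcal H|+s(n+1)$. Let $D_j$ and $D_j'$ be the conditional laws of $z_{I_j}$ and $z'_{I_j}$ given $\Pi_j$. Since $I_j$ is independent of the pool and of $\Pi_j$, we have $\TV(D_j,D_j')\le\eta$. Writing $\mathrm{I}$ for mutual information, convexity and the independence of the $z_i$ give
\[
\E\,\KL(D_j\|D)\le\frac1N\sum_{i=1}^N\mathrm{I}(z_i;\Pi_j)\le\frac1N\,\mathrm{I}(z_1,\dots,z_N;\Pi_j)\le\frac BN .
\]
By Pinsker's inequality, $\E\,\TV(D_j,D)\le\sqrt{B/N}$. On the segment from $D_j'$ to $D$ there is a distribution $D_j''$ with $\TV(D_j'',D)\le\eta$ and $\TV(D_j'',D_j')\le\TV(D_j,D)$.

Consider the following online adversary for $A$. It draws $H$ from its marginal law and answers queries from $H$, with corrections. At the $j$-th call to \EX{} it uses $D_j''$, which is a function of $H$ and the earlier examples. A step-by-step coupling shows that this run agrees with the run defining $F(S',H)$ except with probability $s\sqrt{B/N}$. Taking $N$ to be a multiple of $b$ with $N\ge9s^2B/\delta^2$ gives $\E\max F\le\err(A,D)+\delta/3$. Together with \eqref{eq:maxF}, this proves the theorem.
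\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:eta}, $\eta_L(b,C\rho)\ge C\eta_L(b,\rho)$ and $\eta_L(b,\rho/C)\le\eta_L(b,\rho)/C$. Decreasing the tolerance or the corruption rate cannot increase the error of a learner. Also, $2^L$ is polynomial when $L=O(\log n)$. Hence Theorem \ref{thm:lower} gives the first inclusion in all cases. Theorem \ref{thm:upper}, with $L=\lceil\log\frac{8Tp}{\rho\delta}\rceil=O(\log n)$, gives the second inclusion for online adversaries.

For clairvoyant adversaries, take the same $L$. If $b\rho\ge CL$, apply Theorem \ref{thm:clair} to the single-example learner of Theorem \ref{thm:upper}, and use $\err(\M,D)\le\err^*(\M,D)$. Otherwise, apply the last claim of Theorem \ref{thm:upper} with $CL$ in place of $L$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:floor} and \ref{cor:parity}}\label{app:cor}
Let $U$ be the uniform distribution on $\Z$. The density of $U_a$ with respect to $U$ is $1+(-1)^{y+\langle a,x\rangle}$. Hence $\phi(U_a)-\phi(U)$ is a Fourier coefficient of $\phi$. As in \citet{blum1994}, Parseval's identity gives, for every $\phi:\Z\to[-1,1]$,
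\begin{equation}\label{eq:parseval}
\#\{a:\ |\phi(U_a)-\phi(U)|\ge\lambda\}\le\lambda^{-2}.
\end{equation}
Given the ability to evaluate $\phi$, a list containing all these $a$ can be found in time $\poly(n,1/\lambda)$, with failure probability $2^{-n}$ \citep{goldreich1989,kushilevitz1993}.

\begin{proof}[Proof of Corollary \ref{cor:floor}]
For (a), let $\eta=C\eta_L$. Collect $N=O(b+d/\rho^2)$ examples from \BATCH, and output a function in the class with the fewest mistakes on them. It makes at most $\eta N$ mistakes on the corrupted examples, and hence at most $2\eta N$ on the uncorrupted ones. The expected uniform deviation of the empirical errors over the class is $O(\sqrt{d/N})$, which is at most $\rho$ for a suitable $N$. This learner thus has $\err^*\le\eta+\rho$. Now apply Theorem \ref{thm:lower} with $\delta=\rho$.

For (b), let $\eta=\min\{1,\eta_L/C\}$, so that $\eta\ge\rho/C$. Apply Theorem \ref{thm:upper} with $\delta=\rho/(100C)\le\eta/100$ to obtain a single-example learner $A$. Let $Z_0$ be the point mass at the all-zero example, and define
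\[
D_a=(1-\eta)Z_0+\eta U_a,\qquad \bar D=(1-\eta)Z_0+\eta U.
\]
Each $D_a$ is realizable by a parity and is within distance $\eta$ of $\bar D$. Under $D_a$, the adversary draws all examples from $\bar D$. It answers a query $\phi$ by $\phi(\bar D)$ when this is valid, and truthfully otherwise.

Let $a$ be uniform, and compare with the run in which every answer is $\phi(\bar D)$. That run is independent of $a$. By \eqref{eq:parseval}, the two runs differ with probability at most
\[
\frac{1024\,Tp}{\rho^22^n}\le\frac{\rho}{100C}\le\frac{\eta}{100},
\]
where we used $2^n\ge e^{2L}\ge(10^8Tp/\rho^2)^2$. For $x\ne0$ the label $\langle a,x\rangle\bmod2$ is a fair bit. So a predictor that is independent of $a$ has average risk at least $\eta(1-2^{-n})/8\ge\eta/16$. Hence, for some $a$,
\[
\err(\M,D_a)\ge\frac\eta{16}-\frac{2\eta}{100}\ge\frac\eta{25}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:parity}]
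For (a), take $L=\lceil\log n\rceil$. Since $b\ge n$, the rate $\eta=C\eta_L$ is $O(\log n/n)$, and is at most $1/12$ for large $n$. Collect a pool of $N=100b$ examples from \BATCH. Except with probability $2^ne^{-N/18}$, every nonzero parity equals $1$ on at least $N/3$ of the uncorrupted inputs. It then equals $1$ on at least $N/4$ of the inputs that were not replaced. In this event, $a$ is the only vector whose parity makes at most $N/12$ mistakes on the corrupted pool, so it can be recognized.

In one trial we draw $4n$ elements of the pool with replacement, and solve the resulting linear system over $\F_2$. With probability at least $(1-\eta)^{4n}=n^{-O(1)}$, none of these elements is a replacement. Given this, their inputs fail to span $\F_2^n$ with probability at most $2^n(3/4)^{4n}\le1/2$. So for each fixed pool as above, polynomially many trials find $a$ except with probability $2^{-N(n+2)}$. A union bound over the at most $2^{N(n+1)}$ pools shows that $\err^*\le2^{-\Omega(n)}$. Theorem \ref{thm:lower} with $\delta=1/(2n)$ completes the proof of (a).

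For (b), apply Theorem \ref{thm:upper} with $\delta=1/100$ and $L=\Theta(\log n)$. Since $b\ge n$, we have $b\rho=\omega(\log n)$. We thus obtain a polynomial-time single-example learner with error at most $1/50$ and tolerance $\tau=\rho/32$. Let $\nu=\min\{1/4,\eta_L/C\}$, which is $\omega(\log n/n)$. LPN examples at rate $\nu$ are valid replies of \EX.

Run the learner on these examples. Answer each query $\phi$ by a Monte Carlo estimate of $\phi(U)$, accurate to $\tau/2$ except with probability $2^{-n}$. Then compute the lists described after \eqref{eq:parseval}, with $\lambda=\tau/2$, for all the queries and for the function $\phi_h(x,y)=|h(x)-y|$, where $h$ is the output.

Compare this run with the one in which invalid answers are corrected. By Markov's inequality, the corrected run has risk at most $1/16$ with probability at least $0.68$. If the two runs differ, then the first invalid answer was to a query with $|\phi(U_a)-\phi(U)|>\tau/2$. If they agree and the risk is at most $1/16$, then $\phi_h(U_a)\le\sqrt{1/8}<0.36$, whereas $\phi_h(U)=1/2$. In either case $a$ is on one of the lists. As $\nu\le1/4$, it can be identified by testing on fresh LPN examples. The overall success probability is at least $0.68-o(1)$.
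\end{proof}

\subsection{Proofs of technical lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:table}]
We omit the indices $\alpha,\beta$. The linear program is feasible, since $X$ is a solution. Let $\Delta$ be the difference between the solution found and $X$. Then $|\langle\sigma,\Delta\rangle|\le2t$ for all $\sigma\in\Sigma$. Write $B_l=\pi^{-1}(l)$. Maximizing over $\omega$ in \eqref{eq:signs} gives, for all $\pi$ and $\epsilon$,
\[
\sum_{l=1}^L\Big|\sum_{i\in B_l}\epsilon_i\Delta_i\Big|\le2t .
\]
By 4-wise independence, each inner sum $Y$ satisfies $\E Y^4\le3(\E Y^2)^2$. H\"older's inequality then gives $\E|Y|\ge(\E Y^2/3)^{1/2}$. Averaging over $\epsilon$, we get $\sum_l\norm{\Delta_{B_l}}_2\le2\sqrt3\,t$.

Let $e_i=|\hat X_i-X_i|$. These are integers, and $e_i\le2|\Delta_i|$ because $X$ is integral. Hence, for every $\pi$,
\begin{equation}\label{eq:blocks}
\sum_{l=1}^L\norm{e_{B_l}}_2\le7t .
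\end{equation}
We bound the small and the large entries of $e$ separately, with threshold $\theta=t/L$.

Let $e_i'=\min\{e_i,\theta\}$ and $V=\norm{e'}_2^2$. For random $\pi$, the squared norm of $e'$ on the block containing $i$ has expectation at most $\theta^2+V/L$. By \eqref{eq:blocks} and Jensen's inequality,
\[
7t\ \ge\ \E\sum_{i:\,e_i'>0}\frac{(e_i')^2}{\lVert e'_{B_{\pi(i)}}\rVert_2}\ \ge\ \frac{V}{\sqrt{\theta^2+V/L}} .
\]
With $V=\kappa t^2/L$, this reads $\kappa^2\le49(1+\kappa)$, so $\kappa\le50$. Since the $e_i$ are integers,
\[
\sum_{i:\,e_i\le\theta}e_i\le\sum_{i:\,e_i\le\theta}e_i^2\le V\le50t^2/L .
\]

Let $\Lambda=\{i:e_i>\theta\}$. Then $|\Lambda|\le V/\theta^2\le50L$, and so $\E|\Lambda\cap B_{\pi(i)}|\le51$ for each $i\in\Lambda$. By \eqref{eq:blocks}, the Cauchy--Schwarz inequality in each block, and Jensen's inequality,
\[
7t\ \ge\ \E\sum_{i\in\Lambda}\frac{e_i}{\sqrt{|\Lambda\cap B_{\pi(i)}|}}\ \ge\ \frac1{\sqrt{51}}\sum_{i\in\Lambda}e_i .
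\]
Thus $\sum_{i\in\Lambda}e_i\le7\sqrt{51}\,t\le50t$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rec}]
Let $k=50(t+t^2/L)$, and identify multisets with their histograms. Call $\alpha$ \emph{good} if distinct elements of $S$ have distinct tags $P_z(\alpha)$. Two distinct polynomials $P_z$ agree on at most $n$ points. So at most $n\binom b2\le q/8$ values of $\alpha$ are not good.

Fix a good $\alpha$. For a tag $u$, let
\[
e_u=\frac1q\sum_\beta\big\lVert\hat X_{\alpha\beta}(u,\cdot)-X_{\alpha\beta}(u,\cdot)\big\rVert_1 .
\]
By Lemma \ref{lem:table}, $\sum_ue_u\le k$. Let $z$ be the element of $S$ with tag $u$ and let $c$ be its multiplicity, with $c=0$ if there is no such element. The row $X_{\alpha\beta}(u,\cdot)$ equals $c$ at $P_z(\beta)$ and is zero elsewhere. Let $\hat c$ be the number of copies added for this tag, with $\hat c=0$ if decoding fails.

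Suppose that $c>4e_u$. By Markov's inequality, the row error is less than $c$ for more than $3q/4$ values of $\beta$. Each such $\beta$ votes for $P_z(\beta)$, so $\hat z=z$. At least half of the numbers in the median are at least as far from $c$ as $\hat c$ is. Hence $|\hat c-c|\le2e_u$.

Suppose instead that $c\le4e_u$. A median of nonnegative numbers is at most twice their mean, so $\hat c\le2(c+e_u)$. The tag then contributes at most $c+\hat c\le14e_u$ to the error.

Summing over tags gives $\lVert\hat S_\alpha-S\rVert_1\le14k$ for every good $\alpha$. Thus any two good candidates are within $28k=1400(t+t^2/L)$ of each other, and the selection step succeeds. The selected candidate is within $28k$ of some good candidate, and so within $42k$ of $S$. Restoring the size $b$ at most doubles this distance. Two multisets of equal size at $\ell_1$ distance at most $84k$ differ by at most $42k=2100(t+t^2/L)$ replacements.
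\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compile}]
As in \citet{abbe2021}, we store the answers in the parameters. We use step size $1$ and an initialization in $\rho\mathbb{Z}^p$, so all iterates lie on this grid.

The value and the gradient of the model can be prescribed freely on the grid. Indeed, let $\chi$ be a continuously differentiable, $1$-periodic, piecewise polynomial function that equals $1$ near the integers and $0$ near the odd multiples of $1/2$. Let $\bar w$ be the grid point nearest to $w$. For any functions $V$ and $G$, the model
\[
f_w(x)=\Big(V(\bar w,x)+\langle G(\bar w,x),w-\bar w\rangle\Big)\prod_{i=1}^p\chi(w_i/\rho)
\]
is continuously differentiable in $w$. At a grid point it has value $V$ and gradient $G$.

The first $r$ parameters hold the random bits, and are initialized uniformly in $\{0,\rho\}$. Each round has one clock parameter and four parameters per function, all initialized to zero. At a grid point, let $j$ be the first round whose clock is zero. We replay the program on the stored bits and on the stored answers of the earlier rounds, using default values if it fails or exceeds its time bound. If no clock is zero, we set $V=h(x)$ and $G=0$, where $h$ is the output of the program. Otherwise we set $V=2$, and let $G$ equal $1$ on clock $j$. For each function $\psi$ of round $j$, write $\psi_y(x)=\psi(x,y)$, and let the four corresponding entries of $G$ be
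\[
\psi_0(x),\quad\psi_0(x)/2,\quad\psi_1(x),\quad\psi_1(x)/2 .
\]
All other entries of $G$ are zero.

The residual $f_w(x)-y$ equals $2-y\in\{1,2\}$. Hence the clipped gradient is $1$ on clock $j$, and this clock becomes nonzero after the step. A zero entry can only be rounded to zero under \eqref{eq:round}, so parameters outside round $j$ do not move. The four clipped entries for $\psi$ are
\[
\Phi^1=\psi_0,\quad\Phi^2=(1-y/2)\psi_0,\quad\Phi^3=\psi_1,\quad\Phi^4=(1-y/2)\psi_1 .
\]
They satisfy
\[
-\Phi^1+2\Phi^2+2\Phi^3-2\Phi^4=(1-y)\psi_0+y\psi_1=\psi .
\]
After the step, the four parameters hold the negatives of the rounded batch means. The same linear combination of these means is within $7\cdot\frac34\rho\le6\rho$ of $\psi(S_j)$, and we take it as the stored answer. By induction on $j$, the run of SGD is a valid run of the program, and $f_{w_T}=h$. The claims about the gradient map and the running time follow from the construction.
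\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:single}]
For the first claim, return a uniform element of the corrupted batch. Given the past, a uniform element of the uncorrupted batch has law $D$. The two elements can be coupled to differ with probability at most $\eta$. So the conditional law of the output is within $\eta$ of $D$. An adversary for \EX{} uses this law, and afterwards samples the hidden batch from its conditional law given the output.

For the second claim, we may assume $\eta<1/2$. Given a batch $z_1,\dots,z_b$, the adversary for \BATCH{} processes its elements in order. It transforms $z_i$ by a maximal coupling between $D$ and the distribution that the adversary for \EX{} would use at that call. The outputs have the joint law of $b$ calls to \EX. Given the earlier steps, each element is changed with probability at most $\eta$. By the Chernoff bound, more than $2\eta b$ elements are changed with probability at most $e^{-\eta b/3}$. In that event the adversary returns the batch unchanged.
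\end{proof}

\end{document}
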